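# Averages among the Features Determine the Learning Curve of One-Layer In-Context Learning for CSMA

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao, Li and Duan use one softmax attention layer to predict CSMA contention windows from a prompt of $M$ examples. We determine the order of the smallest prediction loss of such a layer, allowing any number of heads and any training method. Let $r$ be the least integer such that some feature is the average of $r$ other features, with repetitions allowed. With exact labels, the optimal loss is $\Theta(M^{-(r-1)})$. A fixed number of heads attains this order, and the lower bound holds even for exponentially large value weights. For the CSMA features with maximum collision number $K$ and maximum window $\bar W$, the optimal loss is $\Theta(\bar W^2K/M)$ once $M=\Omega(K^3)$. On these features, perfect labels improve on labels with constant relative error by only a constant factor. Appending the squared collision number to each feature makes the loss with perfect labels exponentially small.

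## 1 Introduction

In CSMA, a node that has collided $k$ times draws its backoff timer from a window of size $W_k$. Good windows depend on the node density, which changes over time. Hao, Li and Duan [1] propose to predict them by in-context learning (ICL): an attention layer reads collision–window examples and outputs the window for a query. Their throughput guarantee rests on a theorem stating that training drives the prediction loss to $O(\epsilon^2)$.

That theorem, like those of [2], asks only that the features be pairwise separated. Its gradient computation, however, treats them as orthogonal, which [3] assumes explicitly. The features in the experiments of [1] are $x_k=(k,T_P,T_s,T_c)$, where the last three entries are fixed transmission times. These features lie on a line.

In the attention literature, [4, 5] show that one head cannot select a key inside the convex hull of the other keys. Their argument does not extend to several heads, whose outputs can cancel. The multi-head lower bounds in [6, 7, 8] stop applying once there are enough heads. Other obstructions concern ReLU attention or one softmax head [9], or time-series forecasting with bounded parameters [10]. This leaves a first question:

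- *Q1. How small can the prediction loss of one layer be if the number of heads is unlimited?*

Optimal windows are costly to collect, so [1] also studies erroneous examples. This suggests a second question:

- *Q2. How much does the layer gain from perfect examples?*

There are two difficulties. First, large weights of opposite signs allow delicate cancellations, so a lower bound needs an exact linear identity obeyed by every head. Second, the identity we find involves derivatives in the frequencies of the examples, whereas the loss sees only a lattice of frequencies.

Our main results are as follows.

- *Optimal learning curve.* The optimal loss is $\Theta(M^{-(r-1)})$ (Theorem 5.3). Every positive integer exponent occurs among features whose pairwise distances are within a factor of two. To our knowledge, neither this rate nor its dependence on additive relations was known.
- *Tight bound for CSMA.* For the features of [1], the optimal loss is $\Theta(\bar W^2K/M)$ with absolute constants (Theorem 5.4). The same order holds with erroneous labels (Theorem 6.1).
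- *Scope of the lower bound.* With bounded value weights, arbitrary key, query and value matrices do not improve the exponent (Theorem 5.5). Some cap on the value weights is necessary (Proposition 5.6).

Section 2 gives the model and Section 3 treats one head. Section 4 designs a multi-head layer, and Section 5 proves its optimality. Section 6 covers erroneous labels and Section 7 concludes. All proofs are in the appendices.

## 2 System Model and Problem Formulation

The collision numbers $k=0,\dots,K$, where $K\ge2$, have features $x_k\in\mathbb R^d$.

**Assumption 1.** There are $w_0,w_1\in\mathbb R^d$ such that $w_0\cdot x_k=1$ for all $k$, and $w_1\cdot x_0<\dots<w_1\cdot x_K$.

The *CSMA features* $x_k=(k,T_P,T_s,T_c)$ satisfy this assumption. After relabeling, so do any distinct features with a nonzero constant coordinate.

A *table* is a real vector with $0\le W_0\le\dots\le W_K\le\bar W$. We use the random prompts of the theory in [1, Section 4.1]. A prompt has $M$ independent examples, each equal to $(x_k,W_k)$ with probability $p_k>0$, followed by a query $x_q$. Let $n_k$ count the examples with index $k$, and let $u=n/M$.

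A *block layer* has finitely many heads $(v_h,Q_h)\in\mathbb R\times\mathbb R^{d\times d}$. On query $x_q$, put $z_{hk}=\exp(x_k^\top Q_hx_q)$. The layer predicts

$$\hat W_q=\sum_kA_k(u)W_k,\qquad A_k=\sum_hv_ha_{hk},\qquad a_{hk}(u)=\frac{u_kz_{hk}}{u\cdot z_h}.\tag{1}$$

Its *gain* is $\sum_h|v_h|$. The transformer of [1] has one head with $v_1=1$. We measure the loss before any rounding, as [1] does, and define

$$\mathcal L=\max_q\ \sup_W\ \mathbb E\,(\hat W_q-W_q)^2.$$

Let $\mathcal L^*(M,V)$ be the infimum of $\mathcal L$ over block layers of gain at most $V$. Neither the number of heads nor the matrices $Q_h$ are restricted.

Write $\|F\|_2=(\mathbb E|F|^2)^{1/2}$, and let $\delta_{kq}$ be the Kronecker delta. Subtracting the errors on the two tables $W_j=\bar W\mathbf 1\{j\ge k\}$ and $W_j=\bar W\mathbf 1\{j>k\}$ gives

$$\|A_k-\delta_{kq}\|_2\le2\sqrt{\mathcal L}/\bar W.\tag{2}$$

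Our lower bounds for block layers with exact labels use the tables only through (2). They therefore hold for strictly increasing positive integer tables, with $\bar W-K-1$ in place of $\bar W$. With different constants, they also hold for the average loss when the query has law $p$ and the table has a nonsingular second-moment matrix.

**Definition 2.1.** The *averaging number* $r$ is the least $r\ge2$ such that

$$r\,x_q=x_{i_1}+\dots+x_{i_r}$$

for some $q$ and some indices $i_1,\dots,i_r\ne q$, not necessarily distinct. If no such relation exists, $r=\infty$.

The CSMA features have $r=2$. Below, $c,C>0$ may change from line to line. They depend only on the features and $p$, unless stated otherwise.

## 3 Benchmark: Single-Head Attention

We begin with a quantitative form of the convex-hull observation of [4, 5].

**Proposition 3.1.** *Let $r=2$ and let $p$ be uniform. For every $M$, every single-head layer with $v_1=1$ has $\mathcal L\ge\bar W^2/27$.*

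*Proof.* See Appendix A.

Separation does not prevent this failure. For $2\le r\le K$, take the unit vectors $e_1,\dots,e_K$ together with $(e_1+\dots+e_r)/r$. All pairwise distances lie in $[1/\sqrt2,\sqrt2]$, and the averaging number is $r$. The case $r=2$ shows that the convergence theorem in [1, Section 5.1] needs a further hypothesis on the features.

## 4 Multi-Head Design for Window Prediction

We first design heads for one query, and then combine the queries in one layer.

### 4.1 Step I: Moment Matching

A *family for $q$* is a finite list of pairs $(v_h,\theta_h)\in\mathbb R\times\mathbb R^d$ with $\sum_hv_h=1$. It defines $A_k$ by (1), with $z_{hk}=e^{\theta_h\cdot x_k}$. As in Richardson extrapolation, we use signed weights to cancel the low-order error terms.

**Lemma 4.1.** *Fix an integer $1\le s<r$. For every $q$ there is a family, independent of $M$ and with at most $\binom{K+s}{s}$ heads, such that for all $k$ and $u$,*

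$$|A_k(u)-\delta_{kq}|\le C_s|u-p|^s,\qquad |A_k(u)|\le C_su_k.$$

*Proof.* See Appendix B.

### 4.2 Step II: Query Gating

A layer must use the same heads for all queries. We arrange for each family to cancel itself on the other queries.

**Lemma 4.2.** *Fix $M$, $\epsilon>0$ and one family for each query. There is a block layer whose weights $A_k$, on every prompt and query, are within $\epsilon$ of those of the corresponding family. Its number of heads and its gain each exceed the total over the families by at most $K+2$.*

*Proof.* See Appendix B.

## 5 Performance Limits of One Attention Layer

### 5.1 Optimal Learning Curve for General Features

An average among the features forces a differential equation on every head. The underlying idea is that of the toric equations of Gel'fand, Zelevinsky and Kapranov [11]. We need a version that acts within the simplex, because the prompt length is fixed.

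**Lemma 5.1.** *Suppose $rx_q=\sum_k\alpha_kx_k$, where the $\alpha_k$ are nonnegative integers with sum $r$ and $\alpha_q=0$. Choose $i$ with $\alpha_i\ge1$. There are linear differential operators $\mathcal D_q,\mathcal D_i$ on the open simplex, of order at most $r-1$, such that $\mathcal D_q1=1$ and*

$$\mathcal D_qa_q+\mathcal D_ia_i=0$$

*for every head with $z_k=e^{\theta\cdot x_k}$. Their coefficients are Laurent polynomials in $u_0,\dots,u_K$ and do not depend on $\theta$.*

*Proof.* See Appendix C.

Summing over heads, every block layer satisfies

$$\mathcal D_q(1-A_q)-\mathcal D_iA_i=1.\tag{3}$$

An exact predictor would make the left side zero. The next lemma turns this discrepancy into a loss on random prompts.

Use $u_1,\dots,u_K$ as coordinates, with $u_0=1-\sum_{j\ge1}u_j$. Let $\Omega\subset\mathbb C^K$ be the closed polydisc about $p$ of radius $\rho=\min_kp_k/(2K)$. On $\Omega$ we have $|u_k-p_k|\le p_k/2$ for every $k$, so every head satisfies

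$$|a_k(u)|\le3a_k(p)\le3.\tag{4}$$

**Lemma 5.2.** *For all large $M$ there is a probability measure $\mu_M$, supported in the polydisc of radius $\rho/4$ about $p$, with the following property. Let $\mathcal D$ be a linear differential operator of order at most $s$ with coefficients holomorphic near $\Omega$. If $F$ is holomorphic near $\Omega$ and $|F|\le B$ on $\Omega$, then*

$$\Big|\int\mathcal DF\,d\mu_M\Big|\le CM^{s/2}\,\|F(u)\mathbf 1\{u\in\Omega\}\|_2+CBe^{-cM}.$$

*The constants depend only on $p$, $s$ and $\mathcal D$.*

*Proof.* See Appendix D.

**Theorem 5.3.** *Suppose $r<\infty$. There are $c,C,V_0,M_0>0$ such that, for $M\ge M_0$ and $V_0\le V\le e^{cM}$,*

$$c\,\frac{\bar W^2}{M^{r-1}}\le\mathcal L^*(M,V)\le C\,\frac{\bar W^2}{M^{r-1}}.$$

*The upper bound uses a number of heads independent of $M$. If $r=\infty$, then for every fixed $s$, loss $O(\bar W^2M^{-s})$ is attainable with bounded gain and a bounded number of heads.*

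*Proof.* See Appendix E.

Theorem 5.3 shows that convexity does not decide what many heads can do. Consider three scalar features, each with a constant coordinate appended. The positions $\{0,1,2\}$ give loss $\Theta(M^{-1})$, and $\{0,1,3\}$ give $\Theta(M^{-2})$. The positions $\{0,1,\sqrt2\}$ allow every polynomial rate. In all three cases, the middle feature lies inside the convex hull.

More generally, an encoding of the collision numbers by integers beats $1/M$ exactly when it contains no three-term arithmetic progression. By Roth's theorem [12], its range must then be superlinear in $K$. Behrend's sphere construction [13] permits any fixed exponent with range $K^{1+o(1)}$.

### 5.2 Tight Bound for the CSMA Features

The constants above depend on $K$. For the CSMA features, a different choice of heads determines this dependence.

**Theorem 5.4.** *Take the CSMA features and uniform $p$. There are absolute constants $c,C_1,C_2>0$ such that the following hold for all $K\ge2$ and $M\ge C_1K^3$.*

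*(a) Every block layer of gain at most $e^{cM/K}$ has $\mathcal L\ge c\bar W^2K/M$.*

*(b) Some block layer with $O(K^2+K\log M)$ heads and gain at most $(2^KM)^{C_2}\le e^{cM/K}$ has $\mathcal L\le C_2\bar W^2K/M$.*

*Proof.* See Appendix F.

In this regime, loss $\epsilon^2$ requires $\Omega(K\bar W^2/\epsilon^2)$ examples, however the layer is trained. Yet the prompt contains the exact answer with probability at least $1-e^{-M/(K+1)}$.

The standard quadratic lifting closes this gap. Append $k^2$ to $x_k$. The score $\tau(2kq-k^2)$ is then bilinear in the features and is uniquely maximized at $k=q$. For large $\tau$, one head has loss at most $\bar W^2e^{-M/(K+1)}$.

### 5.3 Role of the Architectural Restrictions

Block layers inherit from [1] the restriction that scores ignore labels and values ignore features. To remove it, put $y=W/\bar W$. A *general layer* predicts

$$\hat W_q=\bar W\sum_h\sum_ka_{hk}\,(f_h\cdot x_k+v_hy_k),\qquad z_{hk}=\exp(\theta_h\cdot x_k+\lambda_hy_k).$$

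Here $\theta_h$ and $\lambda_h$ may depend arbitrarily on the query, and the gain is $\sum_h(|f_h|+|v_h|)$. This covers all key, query and value matrices, with the query token masked as in [1].

**Theorem 5.5.** *Suppose $r<\infty$, $M$ is large and $1\le V\le e^{cM}$. Every general layer of gain at most $V$ has $\mathcal L\ge c\bar W^2V^{-2}M^{-(r-1)}$.*

*Proof.* See Appendix G.

For each fixed $V\ge V_0$, general layers thus have the same optimal order as block layers. We do not know whether the factor $V^{-2}$ is sharp. The cap on the gain cannot be removed altogether, even for block layers.

**Proposition 5.6.** *For the CSMA features with fixed $K$ and $p$, we have $\mathcal L^*(M,\infty)=o(\bar W^2/M)$ as $M\to\infty$ through the primes.*

*Proof.* See Appendix H.

By Theorem 5.3, these layers must have exponentially large gain.

## 6 Extension to Erroneous Labels

Adapting the error model of the experiments in [1], we multiply each example's label by an independent uniform choice from $\{1-b,1+b\}$, where $0\le b\le1$. The loss is still measured against the true window. Let $\mathcal L_b^*(M,V)$ be its infimum over block layers of gain at most $V$.

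**Theorem 6.1.** *Under the conditions of Theorem 5.3 with $r<\infty$, uniformly in $b$,*

$$\mathcal L_b^*(M,V)=\Theta\Big(\bar W^2\Big(\frac{b^2}{M}+\frac1{M^{r-1}}\Big)\Big).$$

*Moreover, Theorem 5.4 holds for every $b\in[0,1]$, with absolute constants.*

*Proof.* See Appendix I.

This answers Q2. On the CSMA features, removing all label errors improves the optimal loss by at most a constant factor. Clean labels improve the exponent exactly when no feature is the midpoint of two others.

## 7 Conclusion

The shortest average among the features fixes the learning curve of one attention layer. The CSMA features have the worst possible averaging number. Extra heads reduce their loss from a constant to $\Theta(\bar W^2K/M)$, whereas one extra feature makes it exponentially small. Our results concern prediction by one attention-only layer. We leave open whether gradient descent finds the optimal heads, and what the corresponding lower bound on throughput loss is.

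## Appendix A: Proof of Proposition 3.1

Let $x_j+x_l=2x_q$ with $j,l\ne q$, so that $z_jz_l=z_q^2$. By symmetry, $n_q\le\min(n_j,n_l)$ with probability at least $1/3$. On this event, $n_jz_j+n_lz_l\ge2n_qz_q$, and hence $A_q\le1/3$. Thus $\|1-A_q\|_2^2\ge4/27$, and (2) gives the claim. ∎

## Appendix B: Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** Consider the set $\Sigma=\{\sum_k\beta_kx_k:\beta\in\mathbb N^{K+1},\ |\beta|=s\}$. The point $sx_q$ arises only from $\beta=se_q$. Otherwise, cancelling the copies of $x_q$ would give two equal features or an average of length less than $r$.

The functions $\theta\mapsto e^{\theta\cdot x}$, for $x\in\Sigma$, are linearly independent. Hence there are $|\Sigma|\le\binom{K+s}{s}$ points $\theta_h$ and reals $\gamma_h$ with

$$\sum_h\gamma_he^{\theta_h\cdot x}=p_q^{-s}\mathbf 1\{x=sx_q\}\qquad(x\in\Sigma).$$

Put $\zeta_h=z_h/(p\cdot z_h)$, $v_h=\gamma_h(p\cdot z_h)^s$ and $\zeta^*=e_q/p_q$. Then

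$$\sum_hv_hP(\zeta_h)=P(\zeta^*)\tag{5}$$

for every homogeneous polynomial $P$ of degree $s$. Since $p\cdot\zeta_h=p\cdot\zeta^*=1$, multiplying by powers of $p\cdot\zeta$ extends (5) to all polynomials of degree at most $s$. In particular, $\sum_hv_h=1$.

Let $\xi=u-p$, and suppose $|\xi_j|\le p_j/2$ for all $j$. For $\zeta=\zeta_h$ or $\zeta=\zeta^*$ we have $|\xi\cdot\zeta|\le1/2$, and

$$\frac{u_k\zeta_k}{1+\xi\cdot\zeta}=u_k\zeta_k\sum_{j<s}(-\xi\cdot\zeta)^j+O(|\xi|^s).$$

The left side equals $a_{hk}$ at $\zeta_h$ and $\delta_{kq}$ at $\zeta^*$. The main term has degree at most $s$ in $\zeta$, so (5) gives the first bound. For all other $u$, that bound holds because $|\xi|$ is bounded below and $A_k$ is bounded. The second bound follows from $a_{hk}\le u_k\max_jz_{hj}/\min_jz_{hj}$. ∎

**Lemma 4.2.** Add the pair $(-1,0)$ to each family, so that its weights sum to zero. Implement a pair $(v,\theta)$ in the family for $q$ by the weight $v$ and the matrix

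$$Q=\theta w_0^\top+\tau\,w_1\big(w_1-(w_1\cdot x_q)w_0\big)^\top.$$

Then $Qx_j=\theta+\tau\,(w_1\cdot(x_j-x_q))\,w_1$, which equals $\theta$ for $j=q$.

Let $\tau\to\infty$. On a query $j>q$, the head concentrates on the largest index present in the prompt. On a query $j<q$, it concentrates on the smallest. These limits do not depend on $\theta$, so the family's contribution tends to zero on every query $j\ne q$.

Finally, add one head with $v=1$ and $Q=0$. On each query it cancels the pair added to that query's family. There are finitely many count vectors, so a large $\tau$ gives accuracy $\epsilon$. ∎

## Appendix C: Proof of Lemma 5.1

Let $T_j$ be the vector field on the simplex generated by multiplying $u_j$ by $e^t$ and renormalizing. Its coefficients are polynomial, since $T_ju_k=u_k(\delta_{jk}-u_j)$. For every head, $T_ja_k=a_k(\delta_{jk}-a_j)$. For a nonzero multi-index $\beta$, the product rule then gives

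$$a^{\beta+e_j}=\frac{\beta_j-T_j}{|\beta|}\,a^\beta.$$

Starting from $\beta=e_q$, we obtain $a_q^r=\mathcal D_qa_q$, where

$$\mathcal D_q=\prod_{l=1}^{r-1}(1-T_q/l).$$

Clearly $\mathcal D_q1=1$. Starting from $\beta=e_i$, we obtain $a^\alpha=\mathcal Ea_i$ for an operator $\mathcal E$ of order at most $r-1$. Its coefficients are polynomial and independent of the head.

The relation among the features gives $z^\alpha=z_q^r$. Therefore

$$\frac{a^\alpha}{u^\alpha}=\frac{z^\alpha}{(u\cdot z)^r}=\frac{a_q^r}{u_q^r}.$$

Take $\mathcal D_i=-u_q^ru^{-\alpha}\mathcal E$. ∎

## Appendix D: Proof of Lemma 5.2

By the Leibniz rule, $\mathcal DF=\sum_{|\beta|\le s}\partial^\beta(g_\beta F)$, with each $g_\beta$ holomorphic near $\Omega$. It thus suffices to treat $\mathcal D=\partial^\beta$.

**The measure.** Let $m=\lfloor\sigma M\rfloor$, where $0<\sigma\le\rho/9$ is chosen below. Put $n^0_j=\lfloor Mp_j\rfloor$ for $1\le j\le K$. For $l\in\{0,\dots,m\}^K$, let $S^l\in\mathbb Z^K$ have independent coordinates, the $j$th being a sum of $m+l_j$ independent uniform signs.

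Let $\mu_M$ be the law of $(n^0+S^0)/M$. For large $M$, every value of every $(n^0+S^l)/M$ lies in the polydisc of radius $\rho/4$.

The standard binomial estimate gives, with an absolute $c'>0$,

$$\Pr(S^l=t)\le Cm^{-K/2}e^{-c'|t|^2/m}.$$

For $t$ in the support of $S^l$, Stirling's formula and $\mathrm{KL}(u\|p)\le\sum_k(u_k-p_k)^2/p_k$ give

$$\Pr\big((n_1,\dots,n_K)=n^0+t\big)\ge cM^{-K/2}e^{-C'|t|^2/M},$$

where $C'$ depends only on $p$. Choose $\sigma\le c'/C'$. Then, uniformly in $l$ and $t$,

$$\Pr(S^l=t)\le C\Pr\big((n_1,\dots,n_K)=n^0+t\big).\tag{6}$$

**Reduction to a polynomial.** Let $P$ be the Taylor polynomial of $F$ at $p$ of total degree $m$. Cauchy's estimate along complex lines through $p$ gives $|F-P|\le B2^{-m}$ on the polydisc of radius $\rho/2$. Hence $|\partial^\beta(F-P)|\le CB2^{-m}$ on the polydisc of radius $\rho/4$.

Put $G(t)=P((n^0+t)/M)$. By (6),

$$\Gamma:=\max_l\|G(S^l)\|_2\le C\|F(u)\mathbf 1\{u\in\Omega\}\|_2+CB2^{-m}.\tag{7}$$

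**Finite differences.** Define $\Delta_jG(t)=\frac12[G(t+e_j)-G(t-e_j)]$. Then $\mathbb E\,\Delta^lG(S^0)=\mathbb E[G(S^l)\chi]$, where $\chi$ is the product of the $l_1+\dots+l_K$ additional signs.

Permuting the signs within each coordinate produces $\prod_j\binom{m+l_j}{l_j}$ orthonormal products. All have the same inner product with $G(S^l)$. Bessel's inequality gives

$$|\mathbb E\,\Delta^lG(S^0)|\le\Gamma\prod_j\binom{m+l_j}{l_j}^{-1/2}.\tag{8}$$

**Derivatives.** On polynomials, $\Delta_j=\sinh\partial_j$, so $\partial_j=\operatorname{arcsinh}\Delta_j$. The series for $\operatorname{arcsinh}$ has no constant term, and its coefficients have modulus at most one. Thus for $a\ge1$, on polynomials of degree at most $m$,

$$\partial_j^a=\sum_{l=a}^mc_{a,l}\Delta_j^l,\qquad|c_{a,l}|\le l^a.$$

For $l<m$, increasing $l$ by one multiplies $\binom{m+l}{l}$ by at least two. Hence $\binom{m+l}{l}\ge2^{l-a}m^a/a!$ for $a\le l\le m$, and

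$$\sum_{l=a}^ml^a\binom{m+l}{l}^{-1/2}\le C_am^{-a/2}.$$

Applying this in each coordinate with $\beta_j\ge1$, (8) yields $|\mathbb E\,\partial^\beta G(S^0)|\le C\Gamma m^{-|\beta|/2}$. Since $\partial_u=M\partial_t$,

$$\Big|\int\partial^\beta F\,d\mu_M\Big|\le CM^{|\beta|/2}\Gamma+CB2^{-m}.$$

Now use (7) and $M^{s/2}2^{-m}\le Ce^{-cM}$. ∎

## Appendix E: Proof of Theorem 5.3

By (4), $|A_k|\le3V$ on $\Omega$. Integrate (3) against $\mu_M$, and apply Lemma 5.2 and (2):

$$1\le CM^{(r-1)/2}\sqrt{\mathcal L}/\bar W+C(1+V)e^{-c_0M}$$

for some $c_0>0$. If $V\le e^{c_0M/2}$ and $M$ is large, the last term is at most $1/2$. This proves the lower bound.

For the upper bound, apply Lemma 4.1 with $s=r-1$, or with any $s$ if $r=\infty$. Combine the families by Lemma 4.2 with $\epsilon=M^{-s}$. The claim follows from $\mathbb E|u-p|^{2s}=O(M^{-s})$. ∎

## Appendix F: Proof of Theorem 5.4

All constants in this appendix are absolute.

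### F.1 Lower bound

Take $q=1$ and condition on $n_3,\dots,n_K$. Let $M'=n_0+n_1+n_2$. By Chebyshev's inequality, $M/K\le M'\le5M/K$ with probability at least $1/2$. Fix such an outcome.

The first three counts are now multinomial with $M'$ trials and equal probabilities. In the variable $u=(n_0,n_1,n_2)/M'$,

$$\frac{A_k}{u_k}=\sum_h\frac{v_hz_{hk}}{u_0z_{h0}+u_1z_{h1}+u_2z_{h2}+R_h}\qquad(k=0,1,2),$$

with constants $R_h\ge0$. In particular, $|A_k|\le3V$ on the polydisc $\Omega$ for three equal probabilities.

Let $\partial_{j1}$ denote differentiation in the direction $e_j-e_1$. Every head satisfies $z_0(z_2-z_1)+z_1(z_0-z_1)=0$. Hence $\partial_{21}(A_0/u_0)+\partial_{01}(A_1/u_1)=0$, or equivalently

$$u_1^2\Big[\partial_{01}\frac{1-A_1}{u_1}-\partial_{21}\frac{A_0}{u_0}\Big]=1.$$

Apply Lemma 5.2 with three categories and $M'$ trials. If $c$ is small and $C_1$ is large, the exponential terms total at most $1/2$. The conditional expectation of $(1-A_1)^2+A_0^2$ is then at least a constant times $1/M'$. Averaging and using (2) proves (a).

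### F.2 Upper bound

Normalize $\bar W=1$ and put $\kappa=K+1$. Let $(k_m,Y_m)$ be the index and label of the $m$th example. We use only that these pairs are i.i.d., that $|Y_m|\le2$, and that $\mathbb E[Y_m\mid k_m]=W_{k_m}$.

Define the polynomials $\pi(z)=\sum_{k=0}^Kz^k$, $W(z)=\sum_kW_kz^k$, and

$$\xi(z)=\frac\kappa M\sum_mz^{k_m}-\pi(z),\qquad\eta(z)=\frac\kappa M\sum_mY_mz^{k_m}-W(z).$$

The coefficients of the last two satisfy $\|\xi_k\|_2\le\sqrt{\kappa/M}$ and $\|\eta_k\|_2\le2\sqrt{\kappa/M}$. For $|z|\le1$, each of $\xi(z)$ and $\eta(z)$ is $\kappa$ times a centered average of bounded independent variables. Its $L^4$ norm is therefore $O(\kappa/\sqrt M)$.

For $z>0$, the head with $\theta=(\log z,0,0,0)$ outputs $(W+\eta)/(\pi+\xi)$ evaluated at $z$. We will approximate the Taylor coefficient $[z^q]g$ of

$$g=\pi\,\frac{W+\eta}{\pi+\xi}=W+(\eta-R\xi)-\frac{(\eta-R\xi)\,\xi}{\pi+\xi},\qquad R=\frac W\pi.\tag{9}$$

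**Accuracy of the coefficient.** On the disc $|z|\le1-1/\kappa$, we have $|\pi|=|1-z^\kappa|/|1-z|\ge0.3$. Put $d_0=W_0$ and $d_k=W_k-W_{k-1}$. These numbers are nonnegative with sum at most one, and

$$R(z)=\frac{\sum_{k\le K}d_kz^k-W_Kz^\kappa}{1-z^\kappa}.$$

Thus $|R|\le4$ on the disc, and $[z^k]R=d_k$ for $k\le K$. It follows that

$$\|[z^q](\eta-R\xi)\|_2=\Big\|\eta_q-\sum_{j\le q}d_{q-j}\xi_j\Big\|_2\le3\sqrt{\kappa/M}.$$

Let $\mathcal G$ be the event $\sum_k|\xi_k|\le0.1$. This sum has mean at most $\sqrt{\kappa^3/M}\le0.05$, and changing one example changes it by at most $2\kappa/M$. McDiarmid's inequality gives $\Pr(\mathcal G^c)\le e^{-M/(800\kappa^2)}$.

On $\mathcal G$ we have $|\pi+\xi|\ge0.2$ on the disc. So $g$ is holomorphic there, and $|g|\le C\kappa$ by (9).

Apply Cauchy's formula to the last term of (9) on the boundary circle, noting that $(1-1/\kappa)^{-q}\le e$. By Minkowski's inequality and the $L^4$ bounds, its $q$th coefficient has $L^2$ norm $O(\kappa^2/M)$ on $\mathcal G$. Since $M\ge\kappa^3$,

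$$\big\|([z^q]g-W_q)\mathbf 1_{\mathcal G}\big\|_2\le C\sqrt{\kappa/M}.\tag{10}$$

**Realization by heads.** Let $D=4K+\lceil\log_2M\rceil$. Take the nodes $t_h=h/(12(D+1))$ for $1\le h\le D+1$. Let $\ell_h$ be their Lagrange polynomials and $I$ the interpolation operator. Use heads with parameters $z=t_h$ and weights

$$v_h=\pi(t_h)\,[z^q]\ell_h.$$

Their total output is $[z^q]Ig$. Also $\sum_hv_h=[z^q]I\pi=1$, since $D\ge K$. Their gain satisfies

$$V'\le2\sum_h\frac{(24(D+1))^D}{(h-1)!\,(D+1-h)!}=\frac{2\,(48(D+1))^D}{D!}\le e^{CD}.$$

On $\mathcal G$, apply Hermite's remainder formula on the circle of radius $2/3\le1-1/\kappa$. For $|z|=1/12$, it gives

$$|g(z)-Ig(z)|\le\tfrac87\big(\tfrac27\big)^{D+1}C\kappa.$$

Hence $|[z^q](g-Ig)|\le C\kappa\,12^K2^{-D}\le C\kappa/M$.

Off $\mathcal G$, the prediction error is at most $2V'+1$. This event contributes at most $e^{CD-M/(800\kappa^2)}\le1/M$ to the loss, if $C_1$ is large. Together with (10), the family has loss $O(K/M)$.

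Lemma 4.2 combines the $K+1$ families into a layer with the stated number of heads and gain. The inequality $(2^KM)^{C_2}\le e^{cM/K}$ holds after enlarging $C_1$. ∎

## Appendix G: Proof of Theorem 5.5

Normalize $\bar W=1$, and take $q,i$ from Lemma 5.1. The idea is to perturb tables that are linear in the features. On such tables, label-dependent scores reduce to feature-dependent scores.

Write $y(\phi)=(\phi\cdot x_j)_j$ for $\phi\in\mathbb R^d$. By Assumption 1, there are a ball $\mathcal B$ and $t_0>0$ such that $y(\phi)+te_k$ is a table for all $\phi\in\mathcal B$, all $0\le t\le t_0$ and all $k$. Fix a smooth probability density $\omega$ with compact support in $\mathcal B$. For $k\in\{q,i\}$ and $0<t\le t_0$, define

$$E_k(u)=\frac1t\int\omega(\phi)\big[\hat W_q(u,y(\phi)+te_k)-\hat W_q(u,y(\phi))\big]\,d\phi.$$

Minkowski's inequality gives

$$\|E_k-\delta_{kq}\|_2\le2\sqrt{\mathcal L}/t.\tag{11}$$

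Consider one head on the table $y(\phi)+te_k$, with $u\in\Omega$. Its scores are $(\theta+\lambda\phi)\cdot x_j+\lambda t\delta_{jk}$. Its output is $(f+v\phi)\cdot\bar x+vta_k$, where $\bar x=\sum_ja_jx_j$. Direct differentiation gives

$$\partial_t\bar x=\lambda a_k(x_k-\bar x)=\nabla_\phi a_k.$$

Put $\psi=-\operatorname{div}_\phi\big(\omega\,(f+v\phi)\big)$, so that $|\psi|\le C(|f|+|v|)$. Integrating by parts in $\phi$, the head's contribution to $E_k$ is

$$\frac1t\int_0^t\!\!\int\psi\,a_k(t')\,d\phi\,dt'+v\int\omega\,a_k(t)\,d\phi.\tag{12}$$

We next replace $a_k(t')$ and $a_k(t)$ by $a_k(0)$. By (4),

$$|\partial_ta_k|=|\lambda a_k(1-a_k)|\le9|\lambda|\sum_{j\ne k}a_j(p)a_k(p),$$

where $a_j(p)$ denotes the weight at $u=p$. Each product is at most $\exp(-|\log(a_j(p)/a_k(p))|)$. The logarithm is affine in $\phi$, with gradient $\lambda(x_j-x_k)$. For $\lambda\ne0$, the product therefore has integral at most $C/|\lambda|$ over $\mathcal B$. Thus $\int_{\mathcal B}|\partial_ta_k|\,d\phi\le C$, uniformly in $\theta$, $\lambda$, $t$ and $u\in\Omega$.

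Summing (12) over the heads now gives

$$\sup_\Omega|E_k-\tilde A_k|\le CVt,\qquad\tilde A_k=\sum_h\int(\psi_h+v_h\omega)\,a_{hk}\big|_{t=0}\,d\phi.$$

The weights $\psi_h+v_h\omega$ do not depend on $k$. At $t=0$, each head has the form required by Lemma 5.1. Hence $\tilde A$ satisfies (3). By Cauchy's estimate, on the support of $\mu_M$,

$$|\mathcal D_q(1-E_q)-\mathcal D_iE_i-1|\le CVt.$$

Choose $t=c_1/V\le t_0$, with $c_1$ so small that the right side is at most $1/2$. On $\Omega$ we have $|E_k|\le CV$. Lemma 5.2 and (11) yield

$$\tfrac12\le CVM^{(r-1)/2}\sqrt{\mathcal L}+CVe^{-c_0M}.$$

For $V\le e^{c_0M/2}$ and large $M$, the theorem follows. ∎

## Appendix H: Proof of Proposition 5.6

Write $n(z)=\sum_kn_kz^k$. For the CSMA features, a family corresponds to a functional $\Lambda(F)=\sum_hv_hF(t_h)$ with $t_h>0$ and $\Lambda(1)=1$. Its weights are $A_k=n_k\Lambda(z^k/n(z))$. Fix $q$, and let $\Lambda_0$ be the family from Lemma 4.1 with $s=1$.

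Call a count vector *good* if all its entries are positive and $n(z)$ is irreducible over $\mathbb Q$. Every count polynomial has degree at most $K$ and value $M$ at $z=1$. A good one therefore shares no complex root with any other.

Let $\mathcal S_n$ be the span of $z^k/n(z)$ for $0\le k\le K$. It contains the constants. For good $n$, every nonconstant element of $\mathcal S_n$ has a pole at a root of $n$.

For good $n$, define $\Lambda$ on $\mathcal S_n$ by $\Lambda(z^k/n(z))=\delta_{kq}/n_q$. On the sum of the remaining spaces, put $\Lambda=\Lambda_0$. These definitions are consistent. Indeed, the poles force every term in a linear relation among these spaces to be constant, and each definition maps $1$ to $1$.

A linear functional on a finite-dimensional space of functions on $(0,\infty)$ is a finite combination of point evaluations. So $\Lambda$ is a family. It is exact on good prompts and agrees with $\Lambda_0$ on the rest. By Lemma 4.2 and the Cauchy–Schwarz inequality,

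$$\mathcal L^*(M,\infty)\le C\bar W^2\,\mathbb E\big[|u-p|^2\mathbf 1\{n\text{ not good}\}\big]\le\frac{C\bar W^2}{M}\Pr(n\text{ not good})^{1/2}.$$

To bound the probability, we use van der Waerden's sieve [14]. Fix $j$ distinct primes. Modulo their product, $(n_1,\dots,n_K)$ is an irreducible aperiodic random walk on a finite group, so its law tends to the uniform law.

For large prime $M$, the reductions of $n(z)$ modulo these primes are thus asymptotically independent. Modulo a prime $\ell$, the reduction is asymptotically uniform among the $\ell^K$ polynomials of degree at most $K$ with value $M\not\equiv0$ at $1$.

Each monic irreducible polynomial of degree $K$ over $\mathbb F_\ell$ has exactly one scalar multiple in this set. There are at least $\ell^K/(2K)$ such monic polynomials. One irreducible reduction of degree $K$ implies irreducibility over $\mathbb Q$.

Since zero counts have vanishing probability, $\limsup\Pr(n\text{ not good})\le(1-1/(2K))^j$. Let $j\to\infty$. ∎

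## Appendix I: Proof of Theorem 6.1

Each example with index $k$ receives weight $A_k/n_k$. Given the counts, the label errors therefore add exactly

$$b^2\sum_{k:\,n_k>0}W_k^2A_k^2/n_k\tag{13}$$

to the expected squared error. In particular, the lower bounds for exact labels remain valid.

For the constant table $W_k=\bar W$, put $S=\sum_hv_h=\sum_kA_k$. By the Cauchy–Schwarz inequality, the loss is at least

$$\bar W^2\big[(S-1)^2+b^2S^2/M\big]\ge\frac{\bar W^2b^2}{M+b^2}\ge\frac{\bar W^2b^2}{2M}.$$

Together with Theorem 5.3, this proves the lower bound.

For the families of Lemma 4.1, $|A_k|\le Cu_k$, so (13) is at most $C\bar W^2b^2/M$. Lemma 4.2 with sufficiently small $\epsilon$ gives the matching upper bound.

Finally, the erroneous labels satisfy the hypotheses of Appendix F.2. Both parts of Theorem 5.4 thus hold for every $b\in[0,1]$. ∎
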